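\documentclass[aps,prl,superscriptaddress,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\begin{document}

\title{Reverse secret-key capacity of noisy Gaussian channels:\\ exact threshold and lower bounds at arbitrary loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound from below the key rate that a quantum channel supports with a \textit{single} feedback message. Take a one-mode Gaussian attenuator or amplifier with unconstrained input energy, two-way capacity $\ell$ nats at zero temperature, and $0<\bar{n}\leq\ell$ thermal photons. One message gives at least $\ell-\bar{n}[2\ln(\ell/\bar{n})+4.2]$ secret nats per use, and two-way communication gives at least $\ell-\bar{n}[\frac{3}{2}\ln(\ell/\bar{n})+6]$. For small fixed $\bar{n}/\ell$, these rates are a constant fraction of $\ell$ at every loss, whereas the reverse coherent information drops to zero. Using a recent entropy inequality of Pirandola, we show that the coefficient $2$ is optimal for the unassisted quantum capacity of high-gain amplifiers. We also prove that one feedback message gives a positive key rate whenever two-way communication does, hence over every one-mode Gaussian channel that is not entanglement breaking.
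\end{abstract}

\maketitle

Quantum key distribution with continuous variables owes its range to reverse reconciliation, in which the classical communication (CC) runs against the quantum signals. Pirandola, Garc\'{\i}a-Patr\'{o}n, Braunstein and Lloyd \cite{PGBL} formalized this idea as the reverse secret-key capacity, where the receiver (Bob) sends one final message to the sender (Alice). They bounded it from below by the reverse coherent information \cite{RCI}, evaluated the bound for one-mode Gaussian channels, and showed that a noisy detector can exceed it. For pure loss, their rate meets the Pirandola-Laurenza-Ottaviani-Banchi (PLOB) upper bound on all two-way protocols \cite{PLOB}. With thermal noise a gap remains. Trusted noise and optimized Gaussian measurements narrow it \cite{Trusted}. Mele, Lami and Giovannetti \cite{MLG} proved that two-way CC yields a key up to the entanglement-breaking threshold, with numerically optimized rates that Barber and Pirandola later improved \cite{BP1}. The latter authors also proved that two-way protocols strictly beat the reverse coherent information of every noisy attenuator below that threshold \cite{BP2}. The gain they quantify, at weak loss and low noise, is a vanishing fraction of the gap. To our knowledge, no earlier rate has been shown to approach the pure-loss capacity uniformly in the distance as the excess noise decreases.

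In this paper we obtain such a rate with a single feedback CC. The reverse coherent information pays for locating each thermal photon among all the modes, which is expensive when each mode carries little entanglement. We let Bob first compress a long block of modes into a small register, whose size does not grow with the loss. A two-way version lowers the cost further by abandoning a damaged register about halfway through its transfer. We also find the exact noise threshold of reverse reconciliation, and we prove a converse that matches our single-message rate for the quantum capacity of amplifiers. The compression acts as a degenerate inner code \cite{DSS}, and short random codebooks have a classical counterpart in long-distance reconciliation \cite{Ray}. Testing after a partial state merging is an idea of Ref.~\cite{BP2}, with antecedents in adaptive hashing \cite{VV}.

Let $\mathcal{N}$ be a memoryless channel from Alice's system $A^{\prime}$ to Bob's system $B$, whose environment $E$ belongs to the eavesdropper (Eve). In a \textit{reverse protocol} \cite{PGBL}, Alice sends part of a pure state through $\mathcal{N}^{\otimes n}$, Bob measures and broadcasts one message, and Alice then measures the part $A$ that she kept. The optimal key rate is $K_{\blacktriangleleft}$, or $K_{\blacktriangleleft}^{\otimes}$ if the input consists of independent copies of one state. We write $K_{\blacktriangleright}$ for the direct secret-key capacity, $Q$ for the unassisted quantum capacity, and $K_{2}\geq Q_{2}$ for the secret-key and quantum capacities with adaptive two-way CC. Since entanglement can be measured to give a key, both $K_{\blacktriangleright}$ and $K_{\blacktriangleleft}$ lie between $Q$ and $K_{2}$. Rates are in nats and the input energy is unconstrained. We denote entropy by $H$, relative entropy by $H(\cdot\Vert\cdot)$ and binary entropy by $h$, and we set $g(y):=(y+1)\ln(y+1)-y\ln y$.

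We need two coding theorems for many copies of a finite-dimensional state $\rho_{XZ}$. By \textit{hashing} \cite{DW}, one message from the holder of $X$ distills entanglement, and hence key, at the rate $-H(X|Z)$. By \textit{state merging} \cite{HOW}, local operations and CC move $X$ to the holder of $Z$, preserving its correlations with all other systems, at a net entanglement cost $H(X|Z)$. A negative cost is a gain.

Let us start with positivity. For every channel we have
\begin{equation}
K_{\blacktriangleleft}(\mathcal{N})>0\iff K_{2}(\mathcal{N})>0~.\label{positive}
\end{equation}
One direction is immediate. The other follows by post-selection, as in the usual characterization of distillability \cite{HHH}. If $K_{2}>0$, then for every $\epsilon>0$ some $n$-use protocol, with finitely many discrete messages, produces bits $S_{A},S_{B}$ within trace distance $\epsilon$ of a uniform common bit independent of $E^{n}$ and of the transcript. This distance is an average over transcripts, so it is at most $\epsilon$ conditioned on some transcript of positive probability. Fix that transcript. Alice receives no quantum system, so her operations now compose into the preparation of a subnormalized state $\alpha$ of $S_{A}A^{\prime n}$. Bob's operations compose into two positive operators $\hat{B}_{0},\hat{B}_{1}$ on $B^{n}$, one for each value of $S_{B}$, with $\hat{B}_{0}+\hat{B}_{1}\leq I$.

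Now let Alice prepare a purification of $\alpha/\mathrm{Tr}\,\alpha$ and let Bob measure $\{\hat{B}_{0},\hat{B}_{1},I-\hat{B}_{0}-\hat{B}_{1}\}$, rejecting the last outcome. He accepts with positive probability, and then $S_{A}S_{B}E^{n}$ is exactly in the conditional state above. For small $\epsilon$ we have $H(S_{B}|E^{n})-H(S_{B}|S_{A})>0$, by a continuity bound that does not involve Eve's dimension \cite{Winter}. Over many repetitions, this is a key rate per accepted block that one message from Bob achieves \cite{DW,Furrer}. The same message lists the accepted blocks, which proves Eq.~(\ref{positive}).

To obtain large rates, we introduce a \textit{random compression}. Let $\rho_{XZ}$ be finite-dimensional, with $\rho_{X}$ diagonal in a basis $\{|b\rangle\}$, and let $Y$ be a register of dimension $D$. For an array $T=(\zeta_{rb})$ of independent phases, uniform on $\{\pm1,\pm i\}$, define
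\begin{equation*}
\hat{F}_{T}:=D^{-1/2}\sum_{r=1}^{D}\sum_{b}\zeta_{rb}\,|r\rangle_{Y}\langle b|_{X}~.
\end{equation*}
Since $\mathbb{E}\,\hat{F}_{T}^{\dagger}\hat{F}_{T}=I$, the operators $\sqrt{\Pr(T)}\,\hat{F}_{T}$ form an instrument on $X$. Because $\rho_{X}$ is diagonal, $\rho^{T}:=\hat{F}_{T}\rho\hat{F}_{T}^{\dagger}$ has unit trace. The outcome $T$ is therefore uniform, and $\rho^{T}$ is the conditional state.

Split $Y=Y^{\prime}Y^{\prime\prime}$, with dimensions $D=D^{\prime}D^{\prime\prime}$. For any operator $O$ on $XZ$, with $O_{Z}:=\mathrm{Tr}_{X}O$, the Hilbert-Schmidt norm satisfies
\begin{equation}
\mathbb{E}\Big\Vert\mathrm{Tr}_{Y^{\prime\prime}}(\hat{F}_{T}O\hat{F}_{T}^{\dagger})-\frac{I}{D^{\prime}}\otimes O_{Z}\Big\Vert_{2}^{2}\leq\frac{\Vert O\Vert_{2}^{2}}{D^{\prime\prime}}~.\label{variance}
\end{equation}
This is a second-moment estimate of the kind used in decoupling \cite{HOW}. To check it, write $O_{bc}=\langle b|O|c\rangle$ and expand the partial trace as
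\begin{equation*}
\frac{1}{D}\sum_{i,j,k,b,c}\zeta_{(i,k)b}\,\zeta_{(j,k)c}^{\ast}\,|i\rangle\langle j|\otimes O_{bc}~.
\end{equation*}
The terms with $(i,b)=(j,c)$ sum to $(I/D^{\prime})\otimes O_{Z}$. The phase products in the other terms have mean zero and are orthonormal. Their contribution is thus at most $D^{\prime2}D^{\prime\prime}D^{-2}\sum_{b,c}\Vert O_{bc}\Vert_{2}^{2}$, as claimed.

Suppose now that $\rho\leq\Lambda\,I_{X}\otimes\rho_{Z}$. Take $D^{\prime}=1$ and $O=\rho_{Z}^{-1/4}\rho\rho_{Z}^{-1/4}$, so that $\Vert O_{Z}\Vert_{2}=1$ and $\Vert O\Vert_{2}^{2}=\mathrm{Tr}(\rho\rho_{Z}^{-1/2}\rho\rho_{Z}^{-1/2})\leq\Lambda$. The bound $H(\omega\Vert\sigma)\leq\ln\Vert\sigma^{-1/4}\omega\sigma^{-1/4}\Vert_{2}^{2}$ \cite{Renyi}, Jensen's inequality and Eq.~(\ref{variance}) give
\begin{equation}
H(\rho_{Z})-\mathbb{E}H(\rho_{Z}^{T})=\mathbb{E}H(\rho_{Z}^{T}\Vert\rho_{Z})\leq\ln\Big(1+\frac{\Lambda}{D}\Big).\label{cover}
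\end{equation}
For any state we also have
\begin{equation}
\mathbb{E}H(\rho^{T})\leq H(\rho)~.\label{concave}
\end{equation}
Indeed, $H(\rho^{T})$ is the entropy of the conditional state of a purifying system, and these conditional states average to its original state.

We apply this to a mixture $\rho=(1-p)\rho_{0}+p\rho_{1}$ of states with diagonal $X$-marginals. Assume that
\begin{equation}
\rho_{0}\leq\Lambda\,I_{X}\otimes(\rho_{0})_{Z}~,\label{dominated}
\end{equation}
and set $I_{0}:=-H(X|Z)_{\rho_{0}}$. The conditional entropy of a binary mixture exceeds the average of its components by at most $h(p)$, and $H(Y|Z)\leq\ln D$ for $\rho_{1}^{T}$. We treat $\rho_{0}^{T}$ with Eqs.~(\ref{cover}) and~(\ref{concave}). Compression followed by hashing, with $T$ included in the single message, then achieves at least
\begin{equation}
(1-p)\Big[I_{0}-\ln\Big(1+\frac{\Lambda}{D}\Big)\Big]-p\ln D-h(p)~.\label{robust}
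\end{equation}
The dimensions of $X$ and $Z$ do not appear in this rate.

We now turn to a one-mode Gaussian channel $\mathcal{G}$. Its capacity $K_{2}$ is positive exactly when it is not entanglement breaking (Theorem~1 of Ref.~\cite{MLG}). Equation~(\ref{positive}) thus fixes the \textit{threshold of reverse reconciliation}:
\begin{equation}
K_{\blacktriangleleft}(\mathcal{G})=0\iff\mathcal{G}\text{ is entanglement breaking}.\label{threshold}
\end{equation}
This can be made quantitative for a phase-insensitive channel with transmission $\tau>0$ that maps the vacuum to $v$ mean photons. Such a channel is a pure loss $\eta=\tau/G$ followed by a quantum-limited amplifier of gain $G=1+v$, and it is entanglement breaking exactly for $v\geq\tau$. For $\Delta:=1-v/\tau>0$ we claim
\begin{equation}
K_{\blacktriangleleft}(\mathcal{G})\geq\frac{\ln2}{4s}\Big(\frac{\tau}{G^{4}}\Big)^{s},\qquad s:=\lceil12/\Delta\rceil~.\label{explicit}
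\end{equation}

In fact, encode a qubit $\omega$ in one photon and two modes, and let Bob keep only one-photon outputs. The resulting map is $\omega\mapsto a\omega+b(\mathrm{Tr}\,\omega)I$, with $a=\eta/G^{3}$ and $b=(1-\eta)v/G^{3}$. This Pauli map has total weight $a+2b$ and identity weight $a+b/2$. From $a-b=aG\Delta$ we get
\begin{equation*}
\frac{2a+b}{a+2b}\geq1+\frac{\Delta}{3}\geq(4/3)^{\Delta}~.
\end{equation*}
Alice encodes half of a Bell pair in a stabilizer code of $s$ such qubits, and Bob accepts the trivial syndrome only. For a random code, a given non-identity Pauli operator is a logical error with probability $3\cdot2^{s-1}/(4^{s}-1)\leq2^{1-s}$. For some code, the logical errors therefore have weight at most $2^{1-s}(a+2b)^{s}$, while the error-free weight is at least $(a+b/2)^{s}\geq a^{s}$. The ratio is at most $2(3/4)^{12}<1/15$. An accepted pair has hashing rate at least $\ln2-h(\frac{1}{16})-\frac{1}{16}\ln3>\frac{1}{2}\ln2$, and each attempt takes $2s$ uses. This gives Eq.~(\ref{explicit}).

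Our main bounds concern weaker noise. For $\tau>0$ and $\tau\neq1$, the channel $\mathcal{G}$ is unitarily equivalent to an attenuator or an amplifier with $\bar{n}$ thermal photons in its bath \cite{Holevo}. Put
\begin{equation*}
t:=\min\{\tau,1/\tau\},\quad\ell:=-\ln(1-t),\quad x:=\bar{n}/\ell~,
\end{equation*}
and assume $0<x\leq1$ from now on. These channels are not entanglement breaking. In a long fiber, $2x$ is approximately the excess noise in shot-noise units, referred to the input. The standard bounds are \cite{PGBL,HW,PLOB}
\begin{equation}
\ell-g(\bar{n})\leq K_{\blacktriangleleft}\leq K_{2}\leq\ell-g(\bar{n})+\bar{n}\ln(1/t)~.\label{known}
\end{equation}
The left side is a hashing rate, namely the reverse coherent information for $\tau<1$ and the coherent information for $\tau>1$. We prove
\begin{eqnarray}
K_{\blacktriangleleft}(\mathcal{G}) &\geq&\ell-\bar{n}\left[2\ln(1/x)+4.2\right],\label{main1}\\
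K_{2}(\mathcal{G})\geq Q_{2}(\mathcal{G}) &\geq&\ell-\bar{n}\left[\tfrac{3}{2}\ln(1/x)+6\right].\label{main2}
\end{eqnarray}
The bound (\ref{main1}) also holds for $K_{\blacktriangleleft}^{\otimes}$ if $\tau<1$, and for $Q$ and $K_{\blacktriangleright}$ if $\tau>1$.

For comparison, the PLOB bound in Eq.~(\ref{known}) equals $\ell-\bar{n}[\ln(1/x)+O(1)]$ when $t\leq1/2$. For small $x$, the capacity lost to thermal noise is thus of order $\bar{n}\ln(1/x)$, uniformly in $t\leq1/2$. The rate (\ref{main1}) is positive for $x\leq0.11$ and exceeds $\ell-g(\bar{n})$ for $\bar{n}\geq25\ell^{2}$. For instance, at $x=0.05$ it is $0.49\ell$ at every distance. The reverse coherent information is $0.34\ell$ at $40$~dB, $0.11\ell$ at $60$~dB and negative at $70$~dB, while the PLOB bound tends to $0.80\ell$. If $\bar{n}=t^{1+\gamma}$ with $0<\gamma<1$ and $t\rightarrow0$, our two rates recover the fractions $1-\gamma$ and $1-\gamma/2$ of the gap in Eq.~(\ref{known}). Reference~\cite{BP2} asks whether a nonzero fraction can be recovered at weak loss; this answers the analogous question at high loss.

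To prepare the proofs, consider a block of $M$ uses and set
\begin{equation*}
L:=M\ell,\qquad\Lambda:=e^{L},\qquad q:=M\bar{n}=xL~.
\end{equation*}
The bath of the block is a mixture of the vacuum and of an orthogonal state $\omega_{1}$, which has weight $p=1-(1+\bar{n})^{-M}\leq q$. Accordingly, Alice and Bob share $\rho=(1-p)\rho_{0}+p\rho_{1}$, where $\rho_{0}$ is the zero-temperature output. The largest eigenvalue of $\omega_{1}$ belongs to the $M$ one-photon states, so $\Vert\omega_{1}\Vert_{\infty}<1/M$.

We use the duality between beam splitters and squeezers \cite{Cerf}. Let $|E_{kj}\rangle_{AB}$ be the vectorized Kraus operator of a beam splitter of transmission $t$, for $j$ bath photons entering and $k$ leaving. The generating function $\sum_{k,j}y^{k}w^{j}|E_{kj}\rangle/\sqrt{k!j!}$ is
\begin{equation*}
e^{\sqrt{t}\,\hat{a}^{\dagger}\hat{b}^{\dagger}+\sqrt{1-t}\,(y\hat{a}^{\dagger}+w\hat{b}^{\dagger})-\sqrt{t}\,yw}|0\rangle=\frac{\hat{S}\,e^{y\hat{a}^{\dagger}+w\hat{b}^{\dagger}}|0\rangle}{\sqrt{1-t}}~,
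\end{equation*}
where $\hat{S}$ is the two-mode squeezer with $\tanh^{2}r=t$. For a bath state $\omega$ of $M$ modes, the unnormalized Choi operator is therefore $\Lambda\,\hat{S}^{\otimes M}(I\otimes\omega)\hat{S}^{\dagger\otimes M}$. Multiplying on both sides by $\rho_{A}^{1/2}$, we see that the output of any pure input obeys
\begin{equation}
\rho_{AB}\leq\Lambda\,\Vert\omega\Vert_{\infty}\,\rho_{A}\otimes I_{B}~.\label{choi}
\end{equation}

For an attenuator we take $X=B$ and $Z=A$. In each use Alice sends half of $d^{-1/2}\sum_{j<d}|j,j\rangle$, so her marginal is maximally mixed in dimension $d_{A}=d^{M}$. Equation~(\ref{choi}) gives Eq.~(\ref{dominated}). At zero temperature Eve gets fewer than $d$ photons per mode, so $\mathrm{rank}\,\rho_{0}\leq d_{A}$. By Hoeffding's inequality, she gets more than $(1-t+\epsilon)d$ with probability at most $e^{-2\epsilon^{2}d}$. Her entropy per mode is then at most $\ln[(1-t+\epsilon)d]+o(1)$, and $\liminf_{d\rightarrow\infty}I_{0}\geq L$.

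For an amplifier we take $X=A$ and $Z=B$, and Alice uses two-mode squeezed vacua of mean photon number $N$. At zero temperature, one use gives a global state proportional to $\exp[\hat{b}^{\dagger}(\sqrt{\mu t}\,\hat{a}^{\dagger}+\sqrt{1-t}\,\hat{e}^{\dagger})]|0\rangle$, with $\mu=N/(N+1)$. This is also the output of a pure loss from Bob to Alice, with transmission $\mu t/(\mu t+1-t)\leq t$. Hence Eq.~(\ref{dominated}) holds again, and $I_{0}/M=g(\tau N+\tau-1)-g((\tau-1)(N+1))\rightarrow\ell$.

To work in finite dimensions, the parties test whether each mode has fewer than $c$ photons, and replace it by $|c\rangle$ if not. On $Z$, this channel clearly preserves Eq.~(\ref{dominated}). On $X$ it does so mode by mode, since the new orthogonal block is at most $|c\rangle\langle c|\otimes(\rho_{0})_{Z}$. All the $X$-marginals are diagonal in the number basis, by phase covariance. As $c\rightarrow\infty$, the states converge in trace norm with bounded energy, so their entropies converge \cite{Winter}. For the attenuator, $\rho_{0}$ is unchanged once $c\geq d$. We always let $c\rightarrow\infty$ first, and then $d$ or $N$, at fixed $M$ and $D$.

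Equation~(\ref{robust}) now shows that, for all positive integers $M$ and $D$, a single message achieves the rate $R$ given by
\begin{equation}
MR=(1-p)\Big[L-\ln\Big(1+\frac{\Lambda}{D}\Big)\Big]-p\ln D-h(p)~.\label{block}
\end{equation}
For $\tau<1$ the message is Bob's, and $K_{\blacktriangleleft}^{\otimes}\geq R$. For $\tau>1$ it is Alice's, and $Q\geq R$ because forward CC does not increase the quantum capacity \cite{BKN}.

Let us deduce Eq.~(\ref{main1}). It is trivial for $x\geq1/4$. For $\ell\geq x$ it follows from the hashing rate, since $\bar{n}\geq x^{2}$ and
\begin{equation}
g(\bar{n})\leq\bar{n}\,[1+\ln(1+1/\bar{n})]~.\label{gbound}
\end{equation}
For $\ell<x<1/4$, choose $M=\lceil1/\ell\rceil$ and $D=\lceil\Lambda/q\rceil$. Then $1\leq L<5/4$, $\Lambda/D\leq q$, $\ln D\leq L-\ln q+q/\Lambda$ and $h(p)\leq q\ln(e/q)$. Substitution in Eq.~(\ref{block}) gives
\begin{equation*}
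R\geq\ell-\bar{n}\left[2\ln(1/x)+2(L-\ln L)+2+q/\Lambda\right].
\end{equation*}
Since $L-\ln L<1.03$ and $q/\Lambda\leq x/e<0.1$, Eq.~(\ref{main1}) follows.

We next prove Eq.~(\ref{main2}) for an attenuator. Bob compresses each block to $2m$ qubits $Y_{1},\ldots,Y_{2m}$, so that $D=4^{m}$, and announces $T$. Let $\Pi_{j}^{T}$ project on the support of the marginal of $\rho_{0}^{T}$ on $AY_{1}\cdots Y_{j}$. These projectors satisfy
\begin{equation*}
\Pi_{j+1}^{T}\leq\Pi_{j}^{T}\otimes I~,\qquad\mathrm{rank}\,\Pi_{j}^{T}\leq2^{2m-j}d_{A}~.
\end{equation*}
Bob merges his qubits to Alice one at a time. After the $j$th transfer, for $m<j<2m$, Alice measures $\{\Pi_{j}^{T},I-\Pi_{j}^{T}\}$ and announces the result. On the second outcome the transfers for that block stop. Each merging acts jointly on many active blocks with the same $T$, with Bob's remaining qubits counted as part of the reference. Some steps consume entanglement. An initial supply is available because $Q_{2}>0$ \cite{MLG}, and reusing it over many batches makes its cost per use vanish. Any positive net yield is therefore achievable.

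Let $\nu$ be the number of qubits transferred from a block. The component $\rho_{0}^{T}$ passes every test undisturbed. For the other component, Eq.~(\ref{choi}) gives $d_{A}\Vert\rho_{1}\Vert_{2}^{2}<\Lambda/M$, and this survives a large enough cutoff. As the projectors are nested, $\rho_{1}$ passes all tests up to the $j$th with probability $\mathbb{E}\,\mathrm{Tr}(\Pi_{j}^{T}\rho_{1}^{T})$. We compare the marginal of $\rho_{1}^{T}$ with $I/(2^{j}d_{A})$, using the Cauchy-Schwarz inequality and Eq.~(\ref{variance}) with $D^{\prime\prime}=2^{2m-j}$. This gives
\begin{eqnarray*}
\mathbb{E}\,\mathrm{Tr}(\Pi_{j}^{T}\rho_{1}^{T}) &\leq&\frac{2^{2m-j}d_{A}}{2^{j}d_{A}}+\sqrt{2^{2m-j}d_{A}\,\frac{\Vert\rho_{1}\Vert_{2}^{2}}{2^{2m-j}}}\\
&\leq&4^{m-j}+\sqrt{\Lambda/M}~.
\end{eqnarray*}
Summing over $j$, the nonnegative integer $\nu-m-1$ has, under $\rho_{1}$, a mean of at most
\begin{equation*}
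\kappa:=\tfrac{1}{3}+m\sqrt{\Lambda/M}~,
\end{equation*}
and hence an entropy of at most $g(\kappa)$.

To count the cost, fix $T$ and consider the state of everything Alice holds, including her record of the tests. The average cost of a merging step equals the increase in the entropy of this state. A projective test cannot decrease that entropy. The total cost is thus at most $H(\Omega^{T})-H(\rho_{A}^{T})$, where $\Omega^{T}$ is her final state. By linearity, $\Omega^{T}$ is a mixture of $\rho_{0}^{T}$, with a fixed record, and of a state $\Omega_{1}^{T}$ of weight $p$. The latter is a direct sum over $\nu$ of blocks of dimension $2^{\nu}d_{A}$, so
\begin{equation*}
\mathbb{E}H(\Omega_{1}^{T})\leq\ln d_{A}+(m+1+\kappa)\ln2+g(\kappa)~.
\end{equation*}
Equation~(\ref{concave}) gives $\mathbb{E}H(\Omega^{T})\leq h(p)+(1-p)H(\rho_{0})+p\,\mathbb{E}H(\Omega_{1}^{T})$. Equations~(\ref{cover}) and~(\ref{choi}), applied to $\rho$ itself, give $\mathbb{E}H(\rho_{A}^{T})\geq\ln d_{A}-\Lambda/D$. Recalling that $I_{0}=\ln d_{A}-H(\rho_{0})$ and taking the limits, we obtain
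\begin{eqnarray}
MQ_{2} &\geq&(1-p)L-\Lambda/D-h(p)\notag\\
&&-p\left[\tfrac{1}{2}\ln D+(1+\kappa)\ln2+g(\kappa)\right].\label{block2}
\end{eqnarray}
Compared with Eq.~(\ref{block}), the term $p\ln D$ has been halved.

Now, Eq.~(\ref{main2}) is trivial for $x\geq1/6$. For $\ell\geq\sqrt{x}/140$ it follows from hashing and Eq.~(\ref{gbound}), because $1+\ln141<6$. Otherwise, take $M=\lceil1/\ell\rceil$ and choose $m$ so that $D=y\Lambda/q$ with $1\leq y<4$. Then $1\leq L<1.003$, $\Lambda<2.73$ and $D<11/x$, whence
\begin{equation*}
m\sqrt{\Lambda/M}\leq0.14\,x^{1/4}\log_{4}(11/x)<1/3~.
\end{equation*}
Thus $\kappa<2/3$ and $(1+\kappa)\ln2+g(\kappa)<2.3$. Using $1/y+\frac{1}{2}\ln y\leq1$ in Eq.~(\ref{block2}), we find
\begin{equation*}
Q_{2}\geq\ell-\bar{n}\left[\tfrac{3}{2}\ln(1/x)+\tfrac{3}{2}(L-\ln L)+4.3\right],
\end{equation*}
which implies Eq.~(\ref{main2}). The amplifier case follows because the channels with transmissions $t$ and $1/t$ and equal $\bar{n}$ have the same unconstrained $Q_{2}$ [Eq.~(20) of Ref.~\cite{Exact}].

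It remains to ask whether the coefficient $2$ is an artifact of our construction. For the quantum capacity it is not. For all $\tau\geq2$ and $0<x\leq1$ we prove
\begin{equation}
Q(\mathcal{G})=\ell-\min\left\{g(\bar{n}),\,2\bar{n}\ln(1/x)\right\}+O(\bar{n})~,\label{matched}
\end{equation}
with a remainder between $-4.2\bar{n}$ and $5010\bar{n}$. We have not optimized the latter constant. Achievability follows from hashing and Eq.~(\ref{main1}).

The converse starts from a result of Pirandola \cite{Exact}. Let $V$ be the isometry of a pure loss $\eta<1$ followed by a quantum-limited gain $G=1+v>1$. Put $\tau=\eta G$ and $\delta:=G(1-\eta)$. Let $\rho$ be any $n$-mode input of finite energy, let $\theta$ be the product thermal input with $N>0$ photons per mode, and denote their outputs by the subscripts $B$ and $E$. Theorem~1 of that work, in the form of its Eq.~(B2), gives
\begin{equation}
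H(\rho_{E}\Vert\theta_{E})\leq H(\rho_{B}\Vert\theta_{B})\label{compare}
\end{equation}
whenever $[\sqrt{v}+\sqrt{\delta(1+1/N)}]^{2}(1+\delta+2v)^{2}\leq\tau^{3}$. Since $\tau=1+v-\delta$, it suffices that
\begin{equation}
v\leq1/10~,\qquad\delta(1+1/N)\leq1/10~.\label{lowgain}
\end{equation}
Moreover, if $\rho$ has $nN$ mean photons, then for any such $\eta$ and $G$ the right side of Eq.~(\ref{compare}) minus the left side equals $I_{c}(\theta)-I_{c}(\rho)$, where $I_{c}$ is the coherent information (Lemma~1 there).

The hypothesis above excludes large gains. We reach them by letting the receiver measure part of his output. Let $V$ dilate $\mathcal{G}$. In terms of Eve's modes $\hat{e}$ and $\hat{f}$, we have
\begin{equation*}
Ve^{z\hat{a}^{\dagger}}|0\rangle\propto e^{z(\sqrt{\eta/G}\,\hat{b}^{\dagger}+\sqrt{1-\eta}\,\hat{f}^{\dagger})+\sqrt{1-1/G}\,\hat{b}^{\dagger}\hat{e}^{\dagger}}|0\rangle~,
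\end{equation*}
with a factor independent of $z$. For $u:=1/11$, it follows that $u^{\hat{n}_{B}/2}V\propto V^{\prime}\lambda^{\hat{n}/2}$. Here $\hat{n}$ is the number operator, and $V^{\prime}$ is the cascade defined by
\begin{gather*}
1-1/G^{\prime}=u(1-1/G)~,\qquad1-\eta^{\prime}=(1-\eta)/\lambda~,\\
\lambda:=1-\eta+u\eta G^{\prime}/G<1~.
\end{gather*}
Effective channels of this type are familiar from noiseless amplification \cite{Blandino}.

Apply to each output mode the instrument with Kraus operators $\sqrt{(1-u)/\pi}\,u^{\hat{n}_{B}/2}\hat{W}(-\beta)$, where $\hat{W}$ is the displacement operator and $\beta\in\mathbb{C}$. By displacement covariance, the outcome $\beta$ amounts to filtering the input with $\lambda^{\hat{n}/2}\hat{W}(-\beta/\sqrt{\tau})$ and then applying $V^{\prime}$, up to a unitary on $E$. The filter maps $\rho$ to a state of finite energy. It maps $\theta$ to a displaced thermal state whose occupation obeys $1+1/N^{\prime}=(1+1/N)/\lambda$.

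Our choice of $u$ gives $v^{\prime}=G^{\prime}-1\leq1/10$. For the amplifier, $G=\tau+(\tau-1)\bar{n}\leq\tau(1+\bar{n})$ and $1-\eta\leq\bar{n}$. Using $\lambda\geq u\eta G^{\prime}/G$, we get
\begin{equation*}
\frac{\delta^{\prime}(1+1/N^{\prime})}{1+1/N}=\frac{G^{\prime}(1-\eta)}{\lambda^{2}}\leq121\,\bar{n}\tau^{2}(1+\bar{n})^{4}~.
\end{equation*}
If $\bar{n}\leq t^{2}/1250$ and $N$ is large, the primed parameters satisfy Eq.~(\ref{lowgain}). By covariance, Eq.~(\ref{compare}) then holds for the conditional states at every $\beta$. Let $C$ be the classical relative entropy between the two laws of $\beta$, and let $\mathbb{E}_{\beta}$ refer to the input $\rho$. Data processing, used on each side, gives
\begin{eqnarray*}
H(\rho_{E}\Vert\theta_{E}) &\leq&C+\mathbb{E}_{\beta}H(\rho_{E}^{\beta}\Vert\theta_{E}^{\beta})\\
&\leq&C+\mathbb{E}_{\beta}H(\rho_{B}^{\beta}\Vert\theta_{B}^{\beta})\leq H(\rho_{B}\Vert\theta_{B})~.
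\end{eqnarray*}
For any large $N$, a displacement brings the energy of $\rho$ to $nN$ without changing $I_{c}(\rho)$. Hence $I_{c}(\rho)\leq I_{c}(\theta)$, and the limit $N\rightarrow\infty$ \cite{HW} yields
\begin{equation}
Q(\mathcal{G})\leq\ell-g(\bar{n})\qquad\text{for }\bar{n}\leq t^{2}/1250~.\label{base}
\end{equation}

For larger noise we use a channel version of the monogamy of one-way distillable entanglement \cite{KW}. For an integer $k<\tau$, let $\mathcal{G}_{k}$ be the amplifier with gain $\tau_{k}=\tau/k$ and temperature $\bar{n}_{k}=\bar{n}(\tau-1)/(\tau_{k}-1)$. Then $\mathcal{G}$ is a quantum-limited amplifier of gain $k$ followed by $\mathcal{G}_{k}$. We claim that
\begin{equation}
Q(\mathcal{G})\leq Q(\mathcal{G}_{k})/k~.\label{monogamy}
\end{equation}
Take $k$ copies of an $n$-mode input $\rho$ of finite rank and energy, purified by $R_{1},\ldots,R_{k}$. At each of the $n$ positions, mix the $k$ modes in an interferometer. Send $\hat{a}_{0}=k^{-1/2}\sum_{i}\hat{a}_{i}$ through $\mathcal{G}_{k}$ and heterodyne the other $k-1$ ports, calling $z$ the full list of outcomes. For each $i$, a linear combination $z_{i}$ of the outcomes measures $\hat{a}_{i}-\hat{a}_{0}/\sqrt{k}+\sqrt{1-1/k}\,\hat{v}_{i}^{\dagger}$, with $\hat{v}_{i}$ in the vacuum. Displacing the output by $\sqrt{k\tau_{k}}\,z_{i}$ therefore replaces $\hat{a}_{0}$ by $\sqrt{k}\,\hat{a}_{i}+\sqrt{k-1}\,\hat{v}_{i}^{\dagger}$, as in a feed-forward amplifier \cite{Josse}. So the holder of $B^{n}$ and $z$ can produce the output of $\mathcal{G}^{\otimes n}$ for any one copy. Data processing and strong subadditivity give
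\begin{equation*}
kI_{c}(\rho)\leq-\sum_{i}H(R_{i}|B^{n}z)\leq-H(R_{1}\cdots R_{k}|B^{n}z)~.
\end{equation*}
The last term is an average over $z$ of coherent informations of $\mathcal{G}_{k}^{\otimes n}$, so it is at most $nQ(\mathcal{G}_{k})$. Optimizing over $\rho$ and $n$ proves Eq.~(\ref{monogamy}).

We can now finish the proof of Eq.~(\ref{matched}). Note that $t\leq\ell\leq1/(\tau-1)\leq2t$. If $t\geq2500x$, then $\bar{n}\leq t^{2}/1250$ and Eq.~(\ref{base}) applies. If $x>10^{-4}$, the zero-temperature bound $Q\leq\ell$ is enough. In the remaining case take $k=\lceil2500x/t\rceil$, so that $2500x\leq kt<5000x\leq1/2$. Since $\bar{n}(\tau-1)\leq x$, we have
\begin{equation*}
k\bar{n}\leq\bar{n}_{k}\leq2xkt\leq\min\{(kt)^{2}/1250,\,10^{4}x^{2}\}~.
\end{equation*}
Thus Eq.~(\ref{base}) applies to $\mathcal{G}_{k}$. We insert it in Eq.~(\ref{monogamy}) and use $-\ln(1-kt)\leq kt+(kt)^{2}$ and $g(\bar{n}_{k})\geq\bar{n}_{k}\ln(1/\bar{n}_{k})$. The result is
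\begin{equation*}
Q\leq t+kt^{2}-\bar{n}\ln\frac{1}{10^{4}x^{2}}\leq\ell-\bar{n}\Big[2\ln\frac{1}{x}-5010\Big],
\end{equation*}
as required. Together with Eq.~(\ref{main2}), this shows that two-way CC raises the quantum capacity of an amplifier by at least $\bar{n}[\frac{1}{2}\ln(1/x)-O(1)]$ when $t\leq x\leq10^{-4}$.

To summarize, a single feedback message yields a secret key over every one-mode Gaussian channel that preserves entanglement. For attenuators and amplifiers, it reaches a fraction $1-O(x\ln(1/x))$ of the zero-temperature capacity as $x\rightarrow0$, at any loss or gain. In the regime $t\leq x\ll1$, the cost of a thermal photon, in units of $\ln(1/x)$ and to leading order, is exactly $2$ for the quantum capacity of an amplifier. It lies between $1$ and $2$ for $K_{\blacktriangleleft}$, and between $1$ and $3/2$ for the two-way capacities. Our converse does not cover secret keys or feedback, so these last coefficients, like the exact capacities, remain open.

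\begin{thebibliography}{99}
\bibitem{PGBL} S. Pirandola, R. Garc\'{\i}a-Patr\'{o}n, S. L. Braunstein, and S. Lloyd, Phys. Rev. Lett. \textbf{102}, 050503 (2009).

\bibitem{RCI} R. Garc\'{\i}a-Patr\'{o}n, S. Pirandola, S. Lloyd, and J. H. Shapiro, Phys. Rev. Lett. \textbf{102}, 210501 (2009).

\bibitem{PLOB} S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, Nat. Commun. \textbf{8}, 15043 (2017).

\bibitem{Trusted} C. Ottaviani \textit{et al.}, Proc. SPIE \textbf{9996}, 999609 (2016); G. Wang, C. Ottaviani, H. Guo, and S. Pirandola, Eur. Phys. J. D \textbf{73}, 17 (2019); G. Ortolano, S. Pirandola, and L. Banchi, arXiv:2512.15502.

\bibitem{MLG} F. A. Mele, L. Lami, and V. Giovannetti, Nat. Photon. \textbf{19}, 329 (2025); arXiv:2303.12867.

\bibitem{BP1} M. Barber and S. Pirandola, arXiv:2609.27792.

\bibitem{BP2} M. Barber and S. Pirandola, arXiv:2612.37471.

\bibitem{DSS} D. P. DiVincenzo, P. W. Shor, and J. A. Smolin, Phys. Rev. A \textbf{57}, 830 (1998).

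\bibitem{Ray} A. A. Ray and B. \v{S}kori\'{c}, arXiv:2512.15990.

\bibitem{VV} K. G. H. Vollbrecht and M. M. Wolf, Phys. Rev. A \textbf{67}, 012303 (2003); K. G. H. Vollbrecht and F. Verstraete, Phys. Rev. A \textbf{71}, 062325 (2005).

\bibitem{DW} I. Devetak and A. Winter, Proc. R. Soc. A \textbf{461}, 207 (2005).

\bibitem{HOW} M. Horodecki, J. Oppenheim, and A. Winter, Commun. Math. Phys. \textbf{269}, 107 (2007).

\bibitem{HHH} M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. \textbf{80}, 5239 (1998).

\bibitem{Winter} A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).

\bibitem{Furrer} For an infinite-dimensional eavesdropper, see F. Furrer, J. \AA berg, and R. Renner, Commun. Math. Phys. \textbf{306}, 165 (2011); M. Berta, F. Furrer, and V. B. Scholz, J. Math. Phys. \textbf{57}, 015213 (2016).

\bibitem{Renyi} M. M\"{u}ller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, J. Math. Phys. \textbf{54}, 122203 (2013).

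\bibitem{Holevo} A. S. Holevo, Probl. Inf. Transm. \textbf{43}, 1 (2007).

\bibitem{HW} A. S. Holevo and R. F. Werner, Phys. Rev. A \textbf{63}, 032312 (2001).

\bibitem{Cerf} N. J. Cerf and M. G. Jabbour, Proc. Natl. Acad. Sci. USA \textbf{117}, 33107 (2020).

\bibitem{BKN} H. Barnum, E. Knill, and M. A. Nielsen, IEEE Trans. Inf. Theory \textbf{46}, 1317 (2000).

\bibitem{Exact} S. Pirandola, \textit{Exact quantum capacities of low-noise bosonic Gaussian channels}, arXiv:2612.25094. The condition quoted after Eq.~(\ref{compare}) implies condition (3) of that preprint. We rely on it only for the upper bound in Eq.~(\ref{matched}) and for the amplifier case of Eq.~(\ref{main2}). For related low-noise results, see F. A. Mele \textit{et al.}, arXiv:2607.27449v3, and Q. Zhuang, arXiv:2612.27473.

\bibitem{Blandino} R. Blandino \textit{et al.}, Phys. Rev. A \textbf{86}, 012327 (2012).

\bibitem{KW} M. Koashi and A. Winter, Phys. Rev. A \textbf{69}, 022309 (2004).

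\bibitem{Josse} V. Josse, M. Sabuncu, N. J. Cerf, G. Leuchs, and U. L. Andersen, Phys. Rev. Lett. \textbf{96}, 163602 (2006).
\end{thebibliography}
\end{document}
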